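# The Same Growth of Generalized Fischer–Burmeister and Natural Residual Functions on Lorentz and Symmetric Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Miao and Chen proved that, for the Lorentz cone in a real Hilbert space, the norm of the Fischer–Burmeister (FB) function lies between $2-\sqrt2$ and $2+\sqrt2$ times that of the natural residual. We strengthen this theorem in two ways, for these Lorentz cones and for all finite-dimensional symmetric cones. First, in the Hilbert norm, we prove it for the generalized FB function with any real exponent $p>1$, with constants $2\mp2^{1/\min\{p,2\}}$. These constants are optimal for $p\le2$, and asymptotically optimal as $p\to\infty$ if the rank is unrestricted. The scalar constants $2\mp2^{1/p}$ fail for every $p>3$ on every Lorentz cone of dimension at least three. Second, for $p=2$, we prove the theorem in every symmetric norm with the original constants. Error bounds and a criterion for bounded level sets follow.

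**Keywords** Error bound; Generalized FB-function; Lorentz cone; NR-function; Symmetric cone; Symmetric norm.

**AMS Subject Classification** 90C33; 15A45; 17C20.

## 1. MOTIVATION AND INTRODUCTION

Symmetric cones in finite dimensions and Lorentz cones in Hilbert space have a common description. Each is the cone $\mathcal K$ of squares in a JB-algebra $\mathbb V$ of finite rank, that is, in a finite direct sum of simple Euclidean Jordan algebras and spin factors. Given $F:\mathbb V\to\mathbb V$, the associated complementarity problem asks for $z$ with

$$z\in\mathcal K,\qquad F(z)\in\mathcal K,\qquad \langle z,F(z)\rangle=0.\tag{1}$$

Its solutions are the zeros of $\phi_{\rm NR}(z,F(z))$, where

$$\phi_{\rm NR}(x,y):=x-(x-y)_+$$

is the natural residual (NR) function. Error bounds are usually stated for this residual, whereas algorithms often use the FB function or, more generally,

$$\phi_p(x,y):=M_p(x,y)-(x+y),\qquad M_p(x,y):=(|x|^p+|y|^p)^{1/p},\qquad p>1.$$

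The FB function is $\phi_{\rm FB}=\phi_2$. One therefore needs to know whether $\phi_p$ and $\phi_{\rm NR}$ have the same growth.

For $p=2$ and real numbers, Tseng [18] showed that

$$(2-\sqrt2)\|\phi_{\rm NR}(x,y)\|\le\|\phi_{\rm FB}(x,y)\|\le(2+\sqrt2)\|\phi_{\rm NR}(x,y)\|.\tag{2}$$

Bi, Pan and Chen [5] proved (2) in Euclidean Jordan algebras, and Miao and Chen [12, Theorem 3.1] proved it for the Lorentz cone in Hilbert space. Both results concern the exponent $2$ and the norm of the inner product.

For other exponents, the scalar version of (2) holds with constants $2\mp2^{1/p}$; see [6]. On second-order cones, Pan, Kum, Lim and Chen [14] proved that $\|\phi_p\|^2$ is smooth for $1<p<4$ and gave a condition for coerciveness. Kum and Lim [11] asked whether $\phi_p$ is a complementarity function on symmetric cones, and Zhang and Gao [19] answered this for integer exponents. We know of no published analogue of (2) for $p\ne2$ on a nonpolyhedral symmetric cone.

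Put

$$\gamma_p:=2^{1/\min\{p,2\}}.$$

Our main result, Theorem 3.1, states that for every $\mathbb V$ as above and every real $p>1$,

$$(2-\gamma_p)\|\phi_{\rm NR}(x,y)\|\le\|\phi_p(x,y)\|\le(2+\gamma_p)\|\phi_{\rm NR}(x,y)\|\qquad\forall x,y\in\mathbb V,\tag{3}$$

where $\|\cdot\|$ is the Hilbert norm. The case $p=2$ is the theorem of [5, 12]. In that case we also show that (2) holds in every symmetric norm, including the spectral and trace norms (Theorem 3.2).

The constants in (3) are attained when $p\le2$. For large $p$, the scalar inequality predicts the wrong constants. Both of its halves fail for $p>3$ on the three-dimensional Lorentz cone. Moreover, the best rank-independent constants tend to $2\mp\sqrt2$ as $p\to\infty$, while the scalar ones tend to $1$ and $3$. These facts are proved in Section 4. We do not determine the best constants for a fixed $p>2$. Section 5 applies (3) to problem (1).

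## 2. PRELIMINARIES

This section fixes notation and reduces our inequalities to matrices. We refer to [7, 8] for Jordan algebras.

A spin factor is a real Hilbert space $\mathcal H$ with a unit vector $e$ and the product

$$(\xi+\lambda e)\circ(\eta+\mu e)=\mu\xi+\lambda\eta+(\langle\xi,\eta\rangle+\lambda\mu)e,\qquad \xi,\eta\perp e.$$

Its cone of squares is the Lorentz cone $\{\xi+\lambda e:\lambda\ge\|\xi\|\}$.

Throughout, $\mathbb V$ is a finite direct sum of spin factors and simple Euclidean Jordan algebras, with unit $e$ and rank $r$. Each $x\in\mathbb V$ has eigenvalues $\lambda_1(x),\dots,\lambda_r(x)$, whose sum is $\operatorname{tr}x$. The summands are orthogonal, and on each of them the inner product is a positive multiple of $\operatorname{tr}(x\circ y)$. Functions of $x$, such as $|x|^p$ and $x_\pm=(|x|\pm x)/2$, are defined by spectral decomposition. The element $x_+$ is the metric projection of $x$ onto $\mathcal K$.

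A *symmetric norm* is a norm $|||x|||=g(\lambda_1(x),\dots,\lambda_r(x))$, where $g$ is a norm on $\mathbb R^r$ invariant under permutations and sign changes. The Ky Fan norm $\|x\|_{(k)}$ is the sum of the $k$ largest numbers $|\lambda_i(x)|$. By Fan's dominance principle [4, Chapter IV], if $\|x\|_{(k)}\le\|y\|_{(k)}$ for all $k$, then $|||x|||\le|||y|||$ for every symmetric norm.

Let $\mathbb M_N$ be the space of complex $N\times N$ matrices, with trace $\operatorname{Tr}$ and Frobenius norm $\|\cdot\|_F$. Let $\mathbb H_N$ be its Hermitian part, ordered by $\preceq$. The sum of the singular values of a rectangular matrix is denoted by $\|\cdot\|_1$.

**Lemma 2.1.** *Let $\mathbb W$ be the subalgebra generated by $e$ and two elements of $\mathbb V$. There are integers $N,L\ge1$ and a unital Jordan homomorphism $\pi:\mathbb W\to\mathbb H_N$ such that the eigenvalues of $\pi(a)$ are $\lambda_1(a),\dots,\lambda_r(a)$, each repeated $L$ times. Moreover, $f(a)\in\mathbb W$ and $\pi(f(a))=f(\pi(a))$ for every $a\in\mathbb W$ and every real function $f$ on its spectrum.*

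**Proof.** In a spin factor, the span of the unit and two elements is a subalgebra. Hence $\mathbb W$ is finite-dimensional, and so is a Euclidean Jordan algebra. By the Shirshov–Cohn theorem [8], a Jordan algebra generated by two elements and the unit is special. Thus no simple ideal $\mathbb W_i$ of $\mathbb W$ is exceptional. By the classification, each $\mathbb W_i$ has a unital embedding $\pi_i$ into some $\mathbb H_{N_i}$.

Associative inner products on a simple Euclidean Jordan algebra are proportional [7, Proposition III.4.1]. Therefore $\operatorname{tr}a=q_i\operatorname{Tr}\pi_i(a)$ on $\mathbb W_i$ for some $q_i>0$. The unit of $\mathbb W_i$ is an idempotent and has integer trace, so $q_i$ is rational. Choose $L$ so that every $Lq_i$ is an integer, and let $\pi$ be the direct sum of $Lq_i$ copies of each $\pi_i$.

Then $\operatorname{Tr}\pi(a)^j=L\operatorname{tr}a^j$ for all $j\ge0$, which determines the eigenvalues of $\pi(a)$. The last assertion follows by replacing $f$ with an interpolating polynomial. □

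For $x\in\mathbb H_N$ with spectral decomposition $\sum_i\lambda_iP_i$ and a real function $\omega$ of two variables, define a self-adjoint operator on $\mathbb M_N$ by

$$\omega[x](h):=\sum_{i,j}\omega(\lambda_i,\lambda_j)P_ihP_j.$$

Equivalently, $\omega[x]=\omega(L_x,R_x)$, where $L_xh=xh$ and $R_xh=hx$. We write $g^{[1]}(s,t)=(g(s)-g(t))/(s-t)$, with $g^{[1]}(s,s)=g'(s)$.

The following results are classical. Parts (a)–(d) are in [4, Chapters IV and V], and part (e) is in [10].

**Lemma 2.2.**

(a) *For $0<s\le1$, the function $t^s$ is operator monotone and operator concave on $[0,\infty)$.*

(b) (Rotfel'd) *If $X,Y\succeq0$ and $0<s\le1$, then $\operatorname{Tr}(X+Y)^s\le\operatorname{Tr}X^s+\operatorname{Tr}Y^s$.*

(c) (Daleckii–Krein) *If $g$ is $C^1$ on an open interval containing the spectrum of $x$, then the matrix function $g$ has derivative $g^{[1]}[x]$ at $x$.*

(d) (Löwner) *A real function on $(0,\infty)$ with an analytic continuation mapping the upper half-plane into itself is operator monotone.*

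(e) (Kubo–Ando) *Let $f>0$ be operator monotone on $(0,\infty)$. For positive definite $A,B$, put $A\,\sigma\,B=A^{1/2}f(A^{-1/2}BA^{-1/2})A^{1/2}$. Then*

$$A_1\,\sigma\,B_1+A_2\,\sigma\,B_2\preceq(A_1+A_2)\,\sigma\,(B_1+B_2).$$

## 3. THE SAME GROWTH OF GENERALIZED FB AND NR FUNCTIONS

Given $x,y$, put $u=(x-y)_+$, $v=(x-y)_-$ and $n=\phi_{\rm NR}(x,y)$. Then

$$x=u+n,\qquad y=v+n,\qquad M_p(u,v)=u+v=|x-y|,$$

and consequently

$$\phi_p(x,y)+2n=M_p(u+n,v+n)-M_p(u,v).\tag{4}$$

The idea of estimating $M_2(x,y)-|x-y|$ comes from [5, 12]. Their argument uses $\|M_2(x,y)\|^2=\|x\|^2+\|y\|^2$, an identity that is special to $p=2$. We treat (4) as an increment of $M_p$ and estimate it separately for $p\le2$ and $p\ge2$.

The first lemma rests on the operator monotonicity of a Stolarsky mean, which is known [3, 13]; we include a short proof. Applying operator means to left and right multiplications is a device familiar from Petz [16].

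**Lemma 3.1.** *Let $1<p\le2$. For $s,t>0$, put*

$$\omega(s,t)=\frac{s-t}{s^{1/p}-t^{1/p}},\qquad \omega(s,s)=ps^{1-1/p}.$$

*Then, for positive definite $X,Y\in\mathbb H_N$,*

$$\omega[X]^2+\omega[Y]^2\preceq2^{2/p-1}\,\omega[X+Y]^2.$$

**Proof.** Let $\beta=1-1/p\in(0,\frac12]$ and

$$f(s):=\omega(s,1)^{1/\beta}=\left(\frac1p\int_0^1(1-\eta+\eta s)^{-\beta}\,d\eta\right)^{-1/\beta}.$$

If $\operatorname{Im}s>0$ and $0<\eta\le1$, the integrand lies in the convex sector $\{-\beta\pi<\arg\zeta<0\}$. So does the integral, and hence $\operatorname{Im}f(s)>0$. By Lemma 2.2(d), $f$ is operator monotone.

Since $\omega$ is homogeneous of degree $\beta$, we have $\omega(s,t)^{1/\beta}=tf(s/t)$. The operators $L_X$ and $R_X$ commute and are positive definite, so

$$S_X:=\omega[X]^{1/\beta}=R_X\,\sigma\,L_X.$$

Lemma 2.2(e) gives $S_X+S_Y\preceq S_{X+Y}$. As $2\beta\le1$, Lemma 2.2(a) yields

$$S_X^{2\beta}+S_Y^{2\beta}\preceq2\left(\frac{S_X+S_Y}{2}\right)^{2\beta}\preceq2^{1-2\beta}S_{X+Y}^{2\beta}.$$

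This is the claim, because $1-2\beta=2/p-1$. □

For $p=2$, the global Lipschitz continuity in the next lemma is due to Sun and Sun [17].

**Lemma 3.2.** *Let $1<p\le2$. For all $x,y,x',y'\in\mathbb H_N$,*

$$\|M_p(x,y)-M_p(x',y')\|_F^2\le2^{2/p-1}\left(\|x-x'\|_F^2+\|y-y'\|_F^2\right).$$

**Proof.** Fix $\varepsilon>0$ and let $g(t)=|t|^p+\varepsilon$. Put $X=g(x)$, $Y=g(y)$ and $M^\varepsilon(x,y)=(X+Y)^{1/p}$. By Lemma 2.2(c), the derivative of $M^\varepsilon$ at $(x,y)$ is the restriction to Hermitian pairs of the operator

$$T:\mathbb M_N\oplus\mathbb M_N\to\mathbb M_N,\qquad T(h_1,h_2)=\omega[X+Y]^{-1}\left(g^{[1]}[x](h_1)+g^{[1]}[y](h_2)\right).$$

The function $\rho=g^{1/p}$ satisfies $|\rho'|\le1$, and

$$g^{[1]}(s,t)=\omega(g(s),g(t))\,\rho^{[1]}(s,t).$$

Both $g^{[1]}[x]$ and $\omega[X]$ act as scalars on each subspace $P_i\mathbb M_NP_j$, where the $P_i$ are the spectral projections of $x$. Comparing these scalars gives $g^{[1]}[x]^2\preceq\omega[X]^2$. The same holds for $y$ and $Y$. By Lemma 3.1,

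$$TT^*=\omega[X+Y]^{-1}\left(g^{[1]}[x]^2+g^{[1]}[y]^2\right)\omega[X+Y]^{-1}\preceq2^{2/p-1}I.$$

The mean value inequality now proves the assertion for $M^\varepsilon$. Let $\varepsilon\downarrow0$. □

For $p>2$ and $N\ge2$, the map $M_p$ is not Lipschitz continuous. Indeed, let $P,Q$ be the projections onto two lines in $\mathbb R^2$ meeting at a small angle $\theta$. Then $\|P-Q\|_F=\sqrt2\sin\theta$ and $M_p(P,P)$ is singular, but the smaller eigenvalue of $M_p(P,Q)$ is $(1-\cos\theta)^{1/p}$, of order $\theta^{2/p}$.

However, (4) involves only increments from a complementary pair, and these can still be controlled. A similar combination of a trace inequality and an order inequality was used by Audenaert [2] for a different question about power means.

**Lemma 3.3.** *Let $p\ge2$, and let $u,v\in\mathbb H_N$ satisfy $u,v\succeq0$ and $uv=0$. For all $x,y\in\mathbb H_N$,*

$$\|M_p(x,y)-(u+v)\|_F^2\le\|x-u\|_F^2+\|y-v\|_F^2.$$

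**Proof.** Let $c=M_p(x,y)$. Lemma 2.2(b) with $s=2/p$ gives $\|c\|_F^2\le\|x\|_F^2+\|y\|_F^2$. Lemma 2.2(a) gives $c\succeq|x|\succeq x$ and $c\succeq y$. Hence $\operatorname{Tr}cu\ge\operatorname{Tr}xu$ and $\operatorname{Tr}cv\ge\operatorname{Tr}yv$. Insert these three inequalities into

$$\|c-u-v\|_F^2=\|c\|_F^2-2\operatorname{Tr}cu-2\operatorname{Tr}cv+\|u\|_F^2+\|v\|_F^2.\qquad\square$$

**Theorem 3.1.** *Let $\mathbb V$ be as in Section 2, let $p>1$, and let $\gamma_p=2^{1/\min\{p,2\}}$. For all $x,y\in\mathbb V$,*

$$\|\phi_p(x,y)+2\phi_{\rm NR}(x,y)\|\le\gamma_p\|\phi_{\rm NR}(x,y)\|.\tag{5}$$

*Consequently,*

$$(2-\gamma_p)\|\phi_{\rm NR}(x,y)\|\le\|\phi_p(x,y)\|\le(2+\gamma_p)\|\phi_{\rm NR}(x,y)\|.$$

*For $1<p\le2$, both constants are attained.*

**Proof.** The squares of both sides of (5) are additive over the summands of $\mathbb V$, so we may assume that there is one summand. Then $\|\pi(a)\|_F$ in Lemma 2.1 is a fixed multiple of $\|a\|$. It therefore suffices to prove (5) in $\mathbb H_N$.

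Apply Lemma 3.2 to (4) if $p\le2$, and Lemma 3.3 if $p\ge2$. The squared norm of (4) is at most $2^{2/p}\|n\|_F^2$ in the first case and $2\|n\|_F^2$ in the second. This proves (5), and the triangle inequality gives the two-sided estimate.

Finally, for $x=y=\pm e$ we have $\phi_{\rm NR}(x,y)=\pm e$ and $\phi_p(x,y)=(2^{1/p}\mp2)e$. □

Since $\gamma_p<2$, the functions $\phi_p$ and $\phi_{\rm NR}$ have the same zeros. Thus $\phi_p$ is a complementarity function on every symmetric cone for every real $p>1$.

We now take $p=2$ and vary the norm. Part (a) of the next lemma is a case of Ando's inequality [1]. We derive it together with part (b).

**Lemma 3.4.** *Let $m,h\in\mathbb H_N$, $w=(m^2+h^2)^{1/2}-m$ and $1\le k\le N$.*

(a) *If $m\succeq0$, then $\|w\|_{(k)}\le\|h\|_{(k)}$.*

(b) *If $m\succeq h$, then $\|w\|_{(k)}\le(1+\sqrt2)\|h\|_{(k)}$.*

**Proof.** We have $w\succeq|m|-m\succeq0$ and

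$$w^2+mw+wm=h^2.\tag{6}$$

Let the columns of the $N\times k$ matrix $Q$ be orthonormal eigenvectors for the $k$ largest eigenvalues of $w$. Put $w_0=Q^*wQ$, $m_0=Q^*mQ$ and $h_0=Q^*hQ$. Since $wQ=Qw_0$, compressing (6) gives

$$(w_0+m_0)^2=m_0^2+Q^*h^2Q=Z^*Z,\qquad Z:=\begin{pmatrix}m_0\\hQ\end{pmatrix}.$$

Therefore

$$\|w\|_{(k)}=\operatorname{Tr}w_0\le\operatorname{Tr}|w_0+m_0|-\operatorname{Tr}m_0=\|Z\|_1-\operatorname{Tr}m_0.\tag{7}$$

We also have $|\operatorname{Tr}h_0|\le\|hQ\|_1\le\|h\|_{(k)}$.

In case (a), $\|Z\|_1\le\operatorname{Tr}m_0+\|hQ\|_1$, and (7) gives the claim.

In case (b), $m_0-h_0\succeq0$ and $h_0^2=Q^*hQQ^*hQ\preceq Q^*h^2Q$. Hence

$$\|Z\|_1\le\operatorname{Tr}(m_0-h_0)+\left\|\begin{pmatrix}h_0\\hQ\end{pmatrix}\right\|_1\le\operatorname{Tr}m_0-\operatorname{Tr}h_0+\sqrt2\,\|hQ\|_1,$$

and (7) again gives the claim. □

**Theorem 3.2.** *Let $\mathbb V$ be as in Section 2. For every symmetric norm and all $x,y\in\mathbb V$,*

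$$(2-\sqrt2)\,|||\phi_{\rm NR}(x,y)|||\le|||\phi_{\rm FB}(x,y)|||\le(2+\sqrt2)\,|||\phi_{\rm NR}(x,y)|||.$$

*Both constants are attained in every such norm.*

**Proof.** In Lemma 2.1 we have $\|\pi(a)\|_{(kL)}=L\|a\|_{(k)}$. By Fan's principle, it suffices to treat the Ky Fan norms on $\mathbb H_N$. Put

$$a=x+y,\qquad b=|x-y|,\qquad c=M_2(x,y),\qquad m=\tfrac12(a+b),\qquad w=c-m.$$

Then $n=\phi_{\rm NR}(x,y)=\frac12(a-b)$, and

$$c^2=\tfrac12(a^2+b^2)=m^2+n^2,\qquad \phi:=\phi_{\rm FB}(x,y)=c-a=w-n.$$

Since $m\succeq n$, Lemma 3.4(b) gives $\|w\|_{(k)}\le(1+\sqrt2)\|n\|_{(k)}$. This proves the upper bound.

For the lower bound, note that $2c-a=(c-x)+(c-y)\succeq0$ and

$$(2c-a)^2-2(c-a)^2=2c^2-a^2=b^2.$$

It follows that

$$2w=2c-a-b=(b^2+2\phi^2)^{1/2}-b.$$

Lemma 3.4(a) gives $\|w\|_{(k)}\le\|\phi\|_{(k)}/\sqrt2$. Hence

$$\|n\|_{(k)}=\|w-\phi\|_{(k)}\le\left(1+\frac1{\sqrt2}\right)\|\phi\|_{(k)}=\frac{\|\phi\|_{(k)}}{2-\sqrt2}.$$

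The pairs $x=y=\pm e$ give equality in the two bounds. □

## 4. SHARPNESS OF THE CONSTANTS

For $p>2$, the constants in (3) differ from the scalar constants. This section shows that some difference is unavoidable when $p>3$, and that the rank-independent constants in (3) are correct in the limit.

**Proposition 4.1.** *Let $p>3$, and let $\mathcal H$ be a spin factor of dimension at least three. Each of the inequalities*

$$\|\phi_p(x,y)\|\ge(2-2^{1/p})\|\phi_{\rm NR}(x,y)\|,\qquad \|\phi_p(x,y)\|\le(2+2^{1/p})\|\phi_{\rm NR}(x,y)\|$$

*fails for some $x,y\in\mathcal H$.*

**Proof.** A three-dimensional subspace containing $e$ is a subalgebra isomorphic to the real symmetric $2\times2$ matrices, with norm proportional to $\|\cdot\|_F$. Fix $\tau>0$ and let $t\downarrow0$ in

$$x=\begin{pmatrix}1+\tau^2t^{p-1}&\tau t^{p/2}\\ \tau t^{p/2}&2t\end{pmatrix},\qquad y=\begin{pmatrix}1&0\\0&t\end{pmatrix}.$$

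The matrix $x-y$ is positive semidefinite of rank one. Thus $\phi_{\rm NR}(x,y)=y$ and $\phi_{\rm NR}(-x,-y)=-x$. As $p>3$,

$$\|y\|_F^2=1+t^2,\qquad\|x\|_F^2=1+4t^2+o(t^2).\tag{8}$$

The eigenvalues of $x$ are $1+O(t^{p-1})$ and $2t+O(t^p)$. Its eigenvectors are rotated from the coordinate axes by an angle $(\tau+o(1))t^{p/2}$. Therefore

$$x^p+y^p=\begin{pmatrix}2+O(t^{p-1})&(\tau+o(1))t^{p/2}\\(\tau+o(1))t^{p/2}&(1+2^p+\tau^2+o(1))t^p\end{pmatrix}.$$

The larger eigenvalue of this matrix is $2+O(t^{p-1})$. Its determinant shows that the smaller one is $(\kappa^p+o(1))t^p$, where

$$\kappa=(1+2^p+\tau^2/2)^{1/p}.$$

Its eigenvectors are rotated by $O(t^{p/2})$. Taking the $p$th root gives

$$M_p(x,y)=\begin{pmatrix}2^{1/p}+O(t^{p-1})&O(t^{p/2})\\O(t^{p/2})&\kappa t+o(t)\end{pmatrix}.$$

Using $p>3$ again, we obtain

$$\|\phi_p(\pm x,\pm y)\|_F^2=(2\mp2^{1/p})^2+(\kappa\mp3)^2t^2+o(t^2).\tag{9}$$

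Since $(1+2^p)^{1/p}<3$, we can choose $\tau$ so that $\kappa=3$. By (8) and (9), the first inequality then fails at $(x,y)$ for small $t$. We can also choose $\tau$ so that $\kappa=5$. Since $64>4(2+2^{1/p})^2$, the second inequality then fails at $(-x,-y)$ for small $t$. □

For large $p$ we use Kato's limit theorem [9]. It states that, for matrices $x,y\succeq0$, the limit $\lim_{p\to\infty}M_p(x,y)$ exists, and that its spectral subspace for each interval $(t,\infty)$ is the sum of the corresponding spectral subspaces of $x$ and $y$.

**Lemma 4.1.** *Let $\alpha_1>\dots>\alpha_N>0$, and consider the matrices of order $2N$*

$$x=\operatorname{diag}(\alpha_1,\dots,\alpha_N,0,\dots,0),\qquad d=\operatorname{diag}(\alpha_1,\alpha_1,\dots,\alpha_N,\alpha_N).$$

*There are real matrices $y_\delta\succeq0$ such that*

$$\lim_{\delta\downarrow0}y_\delta=x,\qquad\lim_{\delta\downarrow0}\lim_{p\to\infty}M_p(x,y_\delta)=d.$$

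**Proof.** Let $E_k$ be the span of the coordinate vectors $e_1,\dots,e_k$. Let $G$ be the unit lower triangular matrix with entries $G_{ij}=\binom{i-1}{j-1}$, and let $D=\operatorname{diag}(\delta,\delta^2,\dots,\delta^{2N})$. Then $DGD^{-1}\to I$. Applying the Gram–Schmidt process to its columns gives orthogonal matrices $U_\delta\to I$ with $U_\delta E_k=DGE_k$. Put $y_\delta=U_\delta xU_\delta^T$.

With $\alpha_{N+1}=0$, Kato's theorem gives

$$\lim_{p\to\infty}M_p(x,y_\delta)=\sum_{k=1}^N(\alpha_k-\alpha_{k+1})P_{k,\delta},\tag{10}$$

where $P_{k,\delta}$ is the orthogonal projection onto $E_k+DGE_k=D(E_k+GE_k)$.

The minor of $G$ in rows $k+1,\dots,2k$ and columns $1,\dots,k$ is a nonzero multiple of a Vandermonde determinant with distinct nodes. Hence $E_k+GE_k$ has a basis of the form $e_j+\sum_{i>2k}\beta_{ij}e_i$, $1\le j\le2k$. Its image under $D$ has the basis

$$e_j+\sum_{i>2k}\delta^{i-j}\beta_{ij}e_i,\qquad1\le j\le2k.$$

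Thus $P_{k,\delta}$ tends to the projection onto $E_{2k}$, and (10) tends to $d$. □

**Proposition 4.2.** *Let $\varepsilon>0$.*

(a) *There are real symmetric matrices $x,y$ such that, for all sufficiently large $p$,*

$$\frac{\|\phi_p(x,y)\|_F}{\|\phi_{\rm NR}(x,y)\|_F}<2-\sqrt2+\varepsilon,\qquad\frac{\|\phi_p(-x,-y)\|_F}{\|\phi_{\rm NR}(-x,-y)\|_F}>2+\sqrt2-\varepsilon.$$

(b) *There are real symmetric matrices $x,y$ such that $\|\phi_p(x,y)\|_1<\varepsilon\|\phi_{\rm NR}(x,y)\|_1$ for all sufficiently large $p$.*

**Proof.** In the iterated limit of Lemma 4.1,

$$\phi_p(\pm x,\pm y_\delta)\to d\mp2x,\qquad\phi_{\rm NR}(\pm x,\pm y_\delta)\to\pm x.$$

(a) Take $\alpha_j=j^{-1/2}$ and put $H=\sum_{j=1}^N1/j$. Then $\|x\|_F^2=H$, $\|d\|_F^2=2H$, and

$$\operatorname{Tr}dx=\sum_{j=1}^N(j\lceil j/2\rceil)^{-1/2}\ge\sum_{j=1}^N\frac{\sqrt2}{j+1}\ge\sqrt2(H-1).$$

Hence $\|d-\sqrt2x\|_F\le2$, so $\|d\mp2x\|_F/\|x\|_F\to2\mp\sqrt2$ as $N\to\infty$. Choose $N$ large and then $\delta$ small.

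(b) Take $\alpha_j=1/j$. Then $\|x\|_1=H\to\infty$, while

$$\|d-2x\|_1\le\sum_{j=1}^N\left(\frac2j-\frac2{j+1}\right)+\sum_{j=N+1}^{2N}\frac2j\le4.$$

Again choose $N$ large and then $\delta$ small. □

Part (b) shows that the two theorems of Section 3 cannot simply be combined: for large $p$, inequality (3) is false in the trace norm.

## 5. ERROR BOUNDS AND BOUNDEDNESS OF LEVEL SETS

We return to problem (1) and consider the merit functions

$$\Psi_p(z):=\tfrac12\|\phi_p(z,F(z))\|^2,\qquad\Psi_{\rm NR}(z):=\tfrac12\|\phi_{\rm NR}(z,F(z))\|^2.$$

For any mapping $F$ and any $p>1$, Theorem 3.1 gives

$$(2-\gamma_p)^2\Psi_{\rm NR}\le\Psi_p\le(2+\gamma_p)^2\Psi_{\rm NR}.\tag{11}$$

The next result extends [12, Proposition 4.1] to all $p>1$. For every $p\ge2$, its constants are exactly those obtained there for $p=2$.

**Proposition 5.1.** *Let $F$ be strongly monotone with modulus $\mu>0$ and Lipschitz continuous with constant $l$, and let $z^*$ be the solution of (1). For all $p>1$ and $z\in\mathbb V$,*

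$$\frac{\sqrt{2\Psi_p(z)}}{(2+\gamma_p)(2+l)}\le\|z-z^*\|\le\frac{(1+l)\sqrt{2\Psi_p(z)}}{\mu(2-\gamma_p)}.$$

**Proof.** The standard bounds for the natural residual are

$$\frac{\sqrt{2\Psi_{\rm NR}(z)}}{2+l}\le\|z-z^*\|\le\frac{1+l}{\mu}\sqrt{2\Psi_{\rm NR}(z)}.$$

Such bounds go back to Pang [15]. The derivation in [12, (10)–(11)] applies to any closed self-dual cone in a Hilbert space. Combine them with (11). □

**Proposition 5.2.** *For any $F:\mathbb V\to\mathbb V$ and $p>1$, all level sets $\{z:\Psi_p(z)\le t\}$, $t\ge0$, are bounded if and only if the same is true for $\Psi_{\rm NR}$. In particular, this property does not depend on $p$.*

**Proof.** By (11), each level set of either function is contained in a level set of the other. □

## 6. CONCLUDING REMARKS

The growth theorem of [5, 12] holds for every exponent $p>1$ in the Hilbert norm, and for every symmetric norm when $p=2$. Error bounds and level set conditions stated for the NR or FB merit function therefore transfer to every $\Psi_p$, with constants independent of the dimension.

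The best constants for a fixed $p>2$ remain open. In particular, we have shown that the scalar constants $2\mp2^{1/p}$ are valid in the Hilbert norm for $p\le2$ and invalid in general for $p>3$, but we have not decided whether they are valid for $2<p\le3$.
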